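# What to Remember: The Memory Needed to Compete With Clairvoyant Graph Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal heuristic search on graphs when memory is too small to detect all duplicates. The benchmark is a clairvoyant search that keeps at most $k$ open and closed entries, chooses its expansions and evictions with full knowledge of the instance, and exhausts everything of $f$-cost at most the optimal cost $\theta^*$ in $T$ expansions. For directed graphs with positive integer costs, any admissible heuristic and any $0<\varepsilon\le1$, we give a deterministic algorithm that finds an optimal solution in $O(T^{1+\varepsilon}\log 2\theta^*)$ expansions using $(kd)^{O(1/\varepsilon)}\log T$ words, where $d$ is the search depth. The order of this exponent is optimal. For $\varepsilon\le1/8$, no randomized black-box algorithm achieves the same number of expansions with $(kd)^{1/(11\varepsilon)}\,\mathrm{polylog}\,T$ bits, even on acyclic unit-cost graphs. Against the best *fixed* set of $k$ states at which to detect duplicates, tables of $O(kd)$ paths suffice, with an overhead factor of $O(bd\log2\theta^*)$ for branching factor $b$.

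## 1 Introduction

With a consistent heuristic, A\* [Hart et al., 1968] expands no state twice, because it remembers every state it has seen. IDA\* [Korf, 1985] remembers only the current path. Zoomer [Orseau et al., 2019] and its successor IBEX [Helmert et al., 2019] show that on trees this economy need cost only a logarithmic factor. Their linear-memory guarantees, however, are relative to the number of *paths* within the cost bound. On a graph this can be exponential in the number of states [Mahanti et al., 1992]. The graph version of IBEX avoids the blow-up by storing all states again. Orseau et al. leave the use of transposition tables as a direction for future work.

Many methods lie between the two extremes. They include MREC [Sen and Bagchi, 1989], IDA\* with a transposition table [Reinefeld and Marsland, 1994; Akagi et al., 2010], stochastic node caching [Miura and Ishida, 1998], breadth-first heuristic search [Zhou and Hansen, 2006] and, for satisficing search, GONDOR [Vernik et al., 2026]. Each has a rule for what to remember. To our knowledge, none is guaranteed to do nearly as well as the best rule for the instance at hand.

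A guarantee relative to A\* is too much to ask. In a standard pebble model, searching directed graphs on $n$ states with memory $n^{1-\delta}$ takes superpolynomial time [Edmonds et al., 1999]. Following the approach of Sleator and Tarjan [1985] to paging, we compare instead with the best possible use of a smaller memory. Our benchmark, a *$(k,T)$-table search*, chooses both its evictions and its order of expansion in hindsight.

We present an algorithm, VoteZoomer, whose only parameter is a table size $K$. It assumes positive integer costs and an admissible heuristic. The graph may be directed and cyclic, and the heuristic may be inconsistent. Write $\omega=1+\log_2\theta^*$.

- If a $(k,T)$-table search exists and $K\ge2(72kd)^{1+2/\varepsilon}$, then VoteZoomer makes $O(\omega T^{1+\varepsilon})$ expansions. It is not told $k$, $T$, $d$ or $\varepsilon$.
- If $K\ge100kd$, it is within a factor $O(\omega bd)$ of perfect duplicate detection on the best fixed set of $k$ states.
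- If $K\ge d$, it retains the $O(\omega)$ overhead of Zoomer relative to the search tree.

We then show that an exponent of order $1/\varepsilon$ in the memory is unavoidable. This lower bound is unconditional and applies to every randomized black-box algorithm, however it encodes its memory. In particular, no fixed polynomial increase in memory gives a polylogarithmic overhead against table searches.

The central idea is to learn from searches that run out of budget. Such a search reports the paths on which it got stuck, and these paths vote for the states they cross. States with enough votes are stored, and later searches stop at them. A fixed share of each relevant vote must go to states that the clairvoyant search had in its table at one of a few moments. This bounds the number of failures.

Several ingredients have precedents. The outer loop is that of Zoomer and IBEX, and votes are counted with the summary of Misra and Gries [1982]. Stochastic node caching also favours frequently visited states. Local cut algorithms use the fact that a search that overshoots a region mostly ends outside it [Forster et al., 2020]. Recursion over separators is standard in small-space reachability [Imai et al., 2013; Jain and Tewari, 2019], where the graph is explicit and a decomposition is supplied or computed. We have only a successor function and never construct the decomposition. The lower bound uses the time-window method of Borodin and Cook [1982].

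## 2 Notation and Background

The state space is a directed graph with positive integer edge costs and out-degree at most $b$. The initial state $s_0$ is not a goal, goals have no successors, and the cheapest path to a goal has cost $\theta^*<\infty$. The heuristic $h\ge0$ is admissible.

A *node* $x$ is a path from $s_0$. It has last state $s(x)$, cost $g(x)$ and $f(x)=g(x)+h(s(x))$. The *root* is the path with no edges. Let $\mathcal N(\theta)$ be the set of nodes all of whose non-root prefixes have $f\le\theta$. By admissibility, $\mathcal N(\theta^*)$ contains the optimal solutions.

Let $N_*=|\mathcal N(\theta^*)|$, let $V_*=\{s(x):x\in\mathcal N(\theta^*)\}$, and let $n_*=|V_*|$. The *search depth* $d$ is the largest number of states, counted with repetition, on a node of $\mathcal N(\theta^*)$. A word of memory holds a state, a cost or a counter. An expansion generates successors one at a time.

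A node $x$ *dominates* $y$ if $s(x)=s(y)$ and $g(x)\le g(y)$. We often use the following fact, which we call *grafting*. Suppose that $x\in\mathcal N(\theta)$ dominates $y$, and that appending some edges to $y$ gives $y'\in\mathcal N(\theta)$. Then appending the same edges to $x$ gives a node of $\mathcal N(\theta)$ that dominates $y'$.

**Table searches.** A table search holds entries $(s,\gamma)$, each open or closed. It starts with the open entry $(s_0,0)$ and makes the following moves in any order until no entry is open.

1. Expand an open entry $(s,\gamma)$. It becomes closed. For each edge $s\to s'$ of cost $c$ with $\gamma+c+h(s')\le\theta^*$, the open entry $(s',\gamma+c)$ is added.
2. Delete an open entry $(s,\gamma)$, provided another entry $(s,\gamma')$ with $\gamma'\le\gamma$ is present.
3. Delete any closed entry.
4. Add any open entry.

A *$(k,T)$-table search* never holds more than $k$ entries and makes at most $T$ expansions. Its moves may depend on the whole instance. It is a cost-aware relative of black-white pebbling [Cook and Sethi, 1976].

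When run to exhaustion with bound $\theta^*$, A\* and breadth-first heuristic search are table searches. So is depth-first search with a table of $g$-values, under any move ordering and replacement policy. Requiring exhaustion corresponds to the usual worst-case tie-breaking, and prevents the benchmark from simply walking to the goal and stopping.

**Remark 1.** A good replacement policy alone cannot match this benchmark. In the spirit of Martelli [1977], join junctions $0,\dots,p$ in a line, with two routes from $i-1$ to $i$ whose costs differ by $2^{p-i}$. Add a final edge of cost $2^p$ to the goal, and set $h=0$. An $(O(1),O(p))$-table search exists. But a depth-first search that tries dearer routes first reaches each junction at strictly decreasing costs. It makes at least $2^p$ expansions even with an unbounded table of $g$-values.

**Certificates.** The *exit set* of $X\subseteq\mathcal N(\theta^*)$ is
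$$\partial X=\{s(y): y\in\mathcal N(\theta^*)\setminus X\text{ and the parent of }y\text{ is in }X\}.$$
Given pairs $(s_1,\gamma_1),\dots,(s_T,\gamma_T)$, index $t$ *covers* a node $x$ if $s_t=s(x)$ and $\gamma_t\le g(x)$. For an interval $I$ of indices, let $X_I$ be the set of nodes of $\mathcal N(\theta^*)$ covered by some $t\in I$. The sequence is a *certificate of length $T$ and width at most $\kappa$* if it covers all of $\mathcal N(\theta^*)$ and $|\partial X_I|\le\kappa$ for every interval $I$.

**Lemma 2.** A $(k,T)$-table search yields a certificate of length at most $T$ and width at most $2k$.

*Proof.* Let $(s_t,\gamma_t)$ be the $t$th entry expanded. Starting from any entry, repeatedly pass from an entry deleted by move 2 to the entry that justified the deletion. Each step leads to an entry that is deleted later or never, and no entry is open at the end. The chain therefore ends at an entry that is expanded at some time. Call its index the *heir* of the starting entry. The heir has the same state and no larger $\gamma$.

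The heir of the initial entry covers the root. Suppose $t$ covers $x$, and $y\in\mathcal N(\theta^*)$ is a child of $x$. Expansion $t$ creates an entry $(s(y),\gamma)$ with $\gamma\le g(y)$, whose heir $t'$ covers $y$. Hence every node of $\mathcal N(\theta^*)$ is covered.

If also $t\in I$ and $y\notin X_I$, then $t'\notin I$. Consecutive entries of the chain have overlapping lifetimes, so the table contains $s(y)$ at all times between expansions $t$ and $t'$. Thus $s(y)$ is present just before the first expansion of $I$ or just after the last. There are at most $2k$ such states. ∎

## 3 Voting Search

Voting Search (VS, Algorithm 1) takes the place of the depth-first search in Zoomer. Its global parameters are a threshold $\theta$, the table size $K$ and a small budget $\tau$.

A call at level 0 is a depth-first search that stops at stored states. A call at level $j\ge1$ owns a table with one node per stored state, which it discards on return. It runs Dijkstra's algorithm on this table, using a call at level $j-1$ in place of an expansion. The root is kept in a permanent table of its own. A call *fails* if it returns a list instead of `"done"`. Lists may contain repetitions.

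```
def offer(y):                  # applied to every generated child
  if f(y) > θ: return false
  if s(y) is a goal and g(y) < g(best): best := y   # g(none) = ∞
  if s(y) is in some table:
    replace any costlier entry for s(y) by y
    return false
  return true                  # y is accepted

def VS(0, x):
  search depth first from x through accepted nodes,
    expanding only the first τ nodes (x included)
  if all accepted nodes were expanded: return "done"
  return the list of all accepted nodes

def VS(j, x):                  # j ≥ 1
  table := {x, open}; tally := {}; failed := []; load := 0
  while table has an open entry:
    u := an open entry of least g
    W := VS(j-1, u)
    if W == "done":
      close u
      continue
    append u to failed
    load += 1 + ceil(mean number of edges from u to a node of W)
    if load > K: return failed
    for y in W, for each distinct state s after u on y:
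      if s is in table: continue
      tally[s] += 2^(-ceil(log2 |W|))
      if tally[s] ≥ 1:         # s is elected
        delete tally[s]
        add to table, as open, the first node after u on y with state s
      elif tally holds K+1 states:
        subtract the least tally from all tallies; delete zeros
  return "done"
```
*Algorithm 1: Voting Search.*

The list returned at level 0 is not stored. The search records its length and mean depth. It is then replayed during the vote, without updating any table and ignoring newly elected states. A level-0 call thus costs at most $2\tau$ expansions.

A state is *blocked* for a call if it is in some table when the call starts. The state of the call's starting node is always blocked. All table entries and returned nodes belong to $\mathcal N(\theta)$.

**Lemma 3.** Consider a call VS$(j,x)$.

(a) Every node offered during the call is a proper descendant of $x$ with no blocked state strictly between $x$ and itself. Every entry of its table and every node it returns is $x$ or a descendant of $x$, and has no blocked state after $x$.

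(b) No entry of its table is replaced while being searched from or after being closed.

(c) If $j\ge1$, let $L\le K$ be the load at its last vote, or 0 if there is none. The votes have total weight at most $L$. The call has at most $L+1$ entries and makes at most $L+1$ subcalls.

*Proof.* Part (a) is immediate at level 0. At higher levels we use induction on the level and on time. States blocked for the call are also blocked for its subcalls. This gives the claim for offered nodes and for elected nodes, since both extend an existing entry. A replacing node is an offered node. Its state is not $s(x)$, because it costs more than $x$. Its state was therefore elected earlier and is not blocked. Finally, returned nodes are former or current entries.

For (b), every entry created or replaced in the iteration for $u$ is a proper descendant of $u$, and so costs more than $u$. Hence $g(u)$ never decreases between iterations. The current entry and all closed entries cost at most $g(u)$ and cannot be improved.

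For (c), a vote casts total weight at most the increase in load minus one, and each election consumes weight at least one. So the number of votes plus the number of elections is at most $L$. Apart from subcalls followed by a vote, each entry starts at most one subcall: its successful one or the final failure. The number of entries is one more than the number of elections. ∎

By (c), a call at level $j$ makes at most $2\tau(K+1)^j$ expansions.

**Lemma 4.** Suppose VS$(j,x)$ returns `"done"`. Let $y\in\mathcal N(\theta)$ be a proper descendant of $x$ with no blocked state strictly between $x$ and $y$. Then a node dominating $y$ is offered during the call.

*Proof.* At level 0, $y$ itself is offered. For $j\ge1$, let $y'$ be the last proper prefix of $y$, at or after $x$, that is dominated by an entry $u$ of the call's final table. It exists because $x$ qualifies. By Lemma 3(b), a subcall from $u$ succeeded.

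Let $y''$ be the first prefix of $y$ after $y'$ whose state was blocked for that subcall, or $y$ if there is none. By grafting and induction, the subcall offered a node dominating $y''$. If $y''\ne y$, then $s(y'')$ was blocked for the subcall but not for the call, so it was in the call's table. Its entry dominated $y''$ from then on, contradicting the choice of $y'$. ∎

For the rest of this section let $\theta\le\theta^*$, so that each failure adds at most $d$ to the load. Let $X\subseteq\mathcal N(\theta^*)$ and let $Z$ be a set of states. We call $(X,Z)$ *$j$-easy* if, whenever a call VS$(j,x)$ with $x\in X$ fails, at least half of the returned list has a state of $Z$ after $x$. This must hold whatever the callers' tables contain. If several pairs $(X_i,Z_i)$ are $j$-easy, then so is $(\bigcup X_i,\bigcup Z_i)$.

**Lemma 5.** Suppose $(X,Z)$ is $(j-1)$-easy. In any call at level $j$, at most $12|Z|$ failed subcalls start in $X$. In particular, if $X=\mathcal N(\theta^*)$ and $12d|Z|\le K$, the call returns `"done"` after at most $1+12d|Z|$ subcalls.

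*Proof.* Consider a failed subcall from $u$ with list $W$. Define the *share* of a state $z$ as $2^{-\lceil\log_2|W|\rceil}$ times the number of members of $W$ that contain $z$ after $u$. Each share is at most 1. If $u\in X$, the shares of the states of $Z$ sum to at least $1/4$.

Fix $z$, and consider the last failed subcall in which it has a positive share. By Lemma 3(a), $z$ was not in the table when that subcall began. All its earlier shares were therefore added to its tally, which is still below 1. Subtracting $\delta$ from all tallies removes weight $(K+1)\delta$, and at most $K$ is ever cast. So less than 1 has been subtracted from the tally of $z$. Its earlier shares thus total less than 2, and all its shares total less than 3.

Summing over $Z$ gives the first claim. If $X=\mathcal N(\theta^*)$, the load never exceeds $12d|Z|$, and Lemma 3(c) gives the second. ∎

## 4 VoteZoomer

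VoteZoomer (Algorithm 2) doubles a budget $B$ and, for each budget, performs an exponential search on the threshold. Each probe tries three settings of VS: no table, one table, and a hierarchy of tables.

```
def probe(θ, B):
  for (j, τ) in [(0, B), (1, ceil(B/K)), (log2 B, 1)]:
    best := none
    run VS(j, root), aborting if it needs more than B expansions
      or offers a node with f ≤ θ and more than K states
    if it returned "done": return best
  return "aborted"

def VoteZoomer(K):
  for B := 2, 4, 8, ...:
    lo := 0; hi := ∞
    while hi > lo + 1:
      θ := max(1, 2·lo) if hi == ∞ else floor((lo + hi)/2)
      res := probe(θ, B)
      if res is a node: return res
      if res is none: lo := θ
      else: hi := θ
```
*Algorithm 2: VoteZoomer.*

To state the guarantee for fixed tables, let $S\subseteq V_*$ contain $s_0$. For each $s\in S$, choose a cheapest node $x_s\in\mathcal N(\theta^*)$ with state $s$. Let $\mathcal F_S$ be the forest formed by the nodes $x_s$ and their descendants in $\mathcal N(\theta^*)$ that have no state of $S$ after $x_s$. Its size $T_S$ is what remains of the search tree when duplicates are eliminated perfectly on $S$ and nowhere else. Note that $|S|\le T_S\le N_*$ and $T_{V_*}=n_*$.

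**Theorem 6.** Let $K\ge d$. VoteZoomer returns an optimal solution after some number $E$ of expansions. It stores $O(K\log E)$ nodes of $O(K)$ states each. The following bounds hold simultaneously, with absolute constants.

(a) $E=O(\omega N_*)$.

(b) $E=O(\omega\,b\,d\,T_S)$ for every $S$ as above with $K\ge100d|S|$.

(c) $E=O(\omega T^{1+\varepsilon})$ for every $\varepsilon>0$ and every certificate of length $T$ and width at most $\kappa$, where $\kappa\ge1$ is an integer and $K\ge2(36\kappa d)^{1+2/\varepsilon}$.

*Proof.* Suppose a run of VS from the root returns `"done"`. If $\theta<\theta^*$, it has recorded no goal. If $\theta\ge\theta^*$, apply Lemma 4 to an optimal solution, which never revisits $s_0$. It follows that `best` is optimal. Hence any returned node is optimal, and `lo` $<\theta^*$ always holds.

Call a budget *sufficient* if no probe with $\theta\le\theta^*$ is aborted. With such a budget, `hi` $>\theta^*$ always holds too, so the inner loop can end only by returning a solution. Each budget is used in $O(\omega)$ probes. Thus $E=O(\omega B_0)$ whenever every power of two $B\ge B_0$ is sufficient. We now fix $\theta\le\theta^*$ and find $B_0$ in each case. Since $K\ge d$, the limit on path length is never exceeded.

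**No table.** The first setting succeeds if $B\ge N_*$. This proves (a) and termination.

**One table.** Let $B\ge200bdT_S$ and $\tau=\lceil B/K\rceil$. Process $\mathcal F_S$ from the leaves up. Give each node a size equal to one plus the sizes of its unmarked children, and mark it if this exceeds $\tau/(2b)$. The marked nodes account for disjoint sets of nodes, so there are at most $2bT_S/\tau$ of them. From any node, at most $\tau/2$ proper descendants can be reached without entering a marked node. Let $Z$ consist of $S$ and the states of the marked nodes.

Every $x\in\mathcal N(\theta^*)$ is dominated by some $v\in\mathcal F_S$: take the last state $s\in S$ on $x$ and graft the remainder onto $x_s$. Consider the proper descendants of $x$ in $\mathcal N(\theta^*)$ that avoid $Z$ after $x$. Grafting maps them injectively to descendants of $v$ in $\mathcal F_S$ reached without entering a marked node. There are therefore at most $\tau/2$ of them. A failed level-0 call returns at least $\tau$ distinct proper descendants, so $(\mathcal N(\theta^*),Z)$ is 0-easy.

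Now $|Z|\le|S|+2bT_S/\tau\le K/(50d)$. By Lemma 5 the second setting succeeds, and its number of expansions is at most
$$2\tau(1+12d|Z|)\le26d\tau|Z|\le26d|S|\,(1+B/K)+52bdT_S\le0.26B+78bdT_S\le B .$$
This proves (b).

**A hierarchy of tables.** Let $\tau=1$ and $r=\lfloor K/(24\kappa d)\rfloor$. The assumption on $K$ gives
$$r\ge3,\qquad 36\kappa d\le r^{\varepsilon/2},\qquad K+1\le24\kappa d(r+1)\le36\kappa d\,r .$$

We claim that $(X_I,\partial X_I)$ is $j$-easy for every interval $I$ with $|I|\le r^j$. For $j=0$, all nodes of $X_I$ have the same state. A failed call from $x\in X_I$ returns children of $x$ with other states, and those states lie in $\partial X_I$.

For $j\ge1$, split $I$ into at most $r$ intervals of length at most $r^{j-1}$. Let $Z$ be the union of their exit sets. By induction $(X_I,Z)$ is $(j-1)$-easy, and $|Z|\le r\kappa$. A failed level-$j$ call from $x\in X_I$ has load above $K$, so its list has more than $K/d\ge24r\kappa$ members. By Lemma 5, at most $12r\kappa$ of them lie in $X_I$. Each of the others is a descendant of $x$ outside $X_I$, and therefore has a state of $\partial X_I$ after $x$. This proves the claim.

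Let $\ell=\lceil\log_rT\rceil$. We have $\ell\ge1$ because the certificate contains both $s_0$ and a goal. Split the whole certificate into $\lceil T/r^{\ell-1}\rceil$ intervals of length at most $r^{\ell-1}$, and let $Z$ be the union of their exit sets. Then $(\mathcal N(\theta^*),Z)$ is $(\ell-1)$-easy and $|Z|\le\kappa\min\{r,\,2T/r^{\ell-1}\}$. By Lemma 5, VS$(\ell,\text{root})$ succeeds within
$$\frac{25\kappa dT}{r^{\ell-1}}\cdot2(K+1)^{\ell-1}\le2T(36\kappa d)^{\ell}$$
expansions. If $\ell\ge2$, then $(36\kappa d)^\ell\le r^{\varepsilon(\ell-1)}\le T^\varepsilon$.

If $\ell=1$, we count differently. The pair $(\mathcal N(\theta^*),V_*)$ is trivially 0-easy, and $n_*\le T$. So at most $12T$ subcalls fail and at most $T$ succeed, for at most $26T$ expansions.

In either case, take $B\ge26T^{1+\varepsilon}$. Then $\log_2B\ge\ell$, and each level above $\ell$ makes a single, successful subcall. The third setting succeeds within budget, which proves (c).

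**Memory.** Each level holds $O(K)$ nodes and counters, and there are at most $1+\log_2B$ levels. If the final budget is $B>2$, then budget $B/2$ ended with `hi` $=$ `lo` $+1\le\theta^*$. In the aborted probe at that value of `hi`, the first setting used $B/2$ expansions. Hence $B\le2E$. ∎

Combining Theorem 6(c) with Lemma 2 gives the main upper bound.

**Corollary 7.** If the instance has a $(k,T)$-table search and $K\ge2(72kd)^{1+2/\varepsilon}$, then VoteZoomer makes $O(\omega T^{1+\varepsilon})$ expansions. For $\varepsilon\le1$ and the least such $K$, it uses $(kd)^{O(1/\varepsilon)}\log T$ words.

Large values of $\varepsilon$ are also informative. For every fixed $\alpha>0$, tables of $O((kd)^{1+\alpha})$ nodes give $O(\omega T^{1+2/\alpha})$ expansions.

**Corollary 8.** Suppose the undirected graph induced on $V_*$ has treewidth $w$, and let $0<\varepsilon\le1$. For a suitable $K$, VoteZoomer makes $O(\omega n_*^{1+\varepsilon})$ expansions using $(bwd\log_2 n_*)^{O(1/\varepsilon)}$ words.

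*Proof.* The graph has pathwidth $p=O(w\log n_*)$ [Bodlaender, 1998]. Its states can therefore be ordered so that in every prefix at most $p$ states have a neighbour outside the prefix [Kinnersley, 1992]. List the states in this order, each with its least cost in $\mathcal N(\theta^*)$. An interval has at most $p$ exit states before it and at most $bp$ after it. This is a certificate of length $n_*$ and width at most $(b+1)p$. ∎

## 5 The Orchard Problem

We now show that the memory exponent in Corollary 7 must grow like $1/\varepsilon$.

In the black-box model, states have binary names. A *query* submits any name and receives the names and goal flags of its successors, or an error if no state has that name. Each query counts as an expansion. An algorithm with $M$ bits of memory keeps any $M$ bits between queries. It may also consult for free the name of the initial state, the number of queries made, and an unlimited read-only random string. Its computation is unrestricted.

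**Theorem 9.** Let $q$ and $n$ be powers of two, with $q$ sufficiently large and $q^5\le n\le2^q$. For every randomized algorithm with $n/(32q)$ bits of memory, there is an instance with the following properties.

(a) It is acyclic, with unit costs, $h=0$, $b=2$, $d\le3q^3$, and names of $4\log_2n$ bits.

(b) It has a $(3q^2\log_2n,\ 5nq^2)$-table search.

(c) With probability at least $1/3$, the algorithm does not generate the goal in its first $nq^3/1024$ expansions.

**Construction.** Let $m=q^2$, $Q=nq/512$ and $a=n/(16q)$. The orchard has $m$ complete binary trees with $n$ leaves each, directed away from their roots. The root of tree 1 is the initial state. A *chain* is a directed path of $q$ states.

Leaf $c$ of tree $i$ is written $(i,c)$. *Column* $c$ consists of the leaves $(1,c),\dots,(m,c)$, one chain owned by each of these leaves, and $q$ *shared* chains. Each leaf independently receives a single successor:

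- With probability $1/q$, it is the head of the leaf's own chain. The leaf is then *private*, and the last state of that chain is a *private end* of tree $i$.
- Otherwise, it is the head of a uniformly random shared chain of the column. The leaf's own chain is then unreachable.

For each tree $i$ that has private ends, one is chosen uniformly and *linked* by an edge to the root of tree $i+1$, or to the goal if $i=m$. Names are assigned by a uniformly random injection into the $n^4$ strings of length $4\log_2n$.

An orchard is *typical* if every tree has between $n/(2q)$ and $2n/q$ private leaves. By a Chernoff bound this has probability $1-o(1)$ as $q\to\infty$.

A search that holds all $m$ roots can handle each column once for all trees. An ordinary algorithm obtains the roots one at a time, and in every tree it must tell private chains from shared ones again. The next lemma shows that this is expensive.

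Call a query a *guess* if its name has not previously appeared in the interaction. There are at most $2nq^3$ states. During the first $mQ$ queries at least $n^4/2$ names have not appeared, and these are exchangeable given the interaction. So each guess names a state with conditional probability at most $\rho=4q^3/n^3$. Note that $mQ\rho=o(1)$.

**Lemma 10.** Fix a tree $i$ and a deterministic strategy that receives no input and makes $Q$ adaptive queries to the orchard without its links. With probability at least $1-2^{1-a}$, it queries fewer than $2a$ distinct private ends of tree $i$.

*Proof.* A column becomes *busy* at the $(q/2)$th query to its states. At most $2Q/q=n/256$ columns become busy.

Consider the query that makes a column $c$ busy. Condition on the interaction up to this query, excluding its answer. Condition also on which names belong to which column, and on whether $(i,c')$ is private for each column $c'$ that became busy earlier. We claim that $(i,c)$ is private with conditional probability at most $2/q$.

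Take any consistent outcome in which $(i,c)$ is private. Each earlier query in column $c$, together with its answer, involves at most one chain, and other queries involve no chain of this column. So at least $q/2$ shared chains of the column are not yet involved. For any such chain $J$, redirect $(i,c)$ to $J$, and exchange the names on $J$ with those on the leaf's own chain, position by position.

This change preserves everything on which we conditioned. It multiplies the probability of the outcome by $1-1/q$. It is injective, since $J$ can be read from the new outcome. Hence $(i,c)$ is at least $(q/2)(1-1/q)$ times as likely to be non-private as private, which proves the claim.

The number of busy columns $c$ with $(i,c)$ private is therefore stochastically dominated by a binomial variable with mean $(n/256)(2/q)=a/8$. The number of successful guesses is dominated by a binomial variable with mean $Q\rho\le a/8$. Each count reaches $a$ with probability at most $(e/8)^a\le2^{-a}$.

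Finally, suppose a private end of tree $i$ is queried. Either some state of its chain was guessed, or all $q$ states of the chain were queried and its column is busy. So the number of such ends is at most the sum of the two counts. ∎

*Proof of Theorem 9.* We show that (a) and (b) hold for every typical orchard, and that (c) holds for at least one.

**The table search.** The solution has $m(\log_2n+q+1)$ edges and no path is longer, which gives (a). The number of reachable states is at most $m(2n-1)+nq^2+2mn+1\le5nq^2$.

The table search deletes every closed entry at once. It first expands the solution path, leaving $\log_2n$ open entries in each tree. It then treats the columns $c=1,\dots,n$ in order. In every tree it expands the not yet expanded states on the path to leaf $c$, including the leaf. This opens at most $m$ chain heads. It deletes dominated duplicates among them and follows each remaining chain to its end.

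Every reachable state is expanded exactly once. The table holds at most $m(2\log_2n+1)+3\le3q^2\log_2n$ entries, which gives (b).

For (c), fix the algorithm's random string and run it for $mQ$ queries on a random orchard. Three events will together force it to be slow.

**No guess succeeds.** This has probability at least $1-mQ\rho=1-o(1)$.

**No window is productive.** Call a window of $Q$ consecutive queries *productive* if it queries at least $2a$ distinct private ends of one tree. Fix a starting time, the memory contents at that time, and a list of $2m+1$ names specifying the initial state and the endpoints of the links. These data define a strategy on the orchard without links: simulate the algorithm, and use the list to insert the links into the answers.

Every actual window makes the same queries as one of these strategies, and the family of strategies does not depend on the orchard. The memory has $a/2$ bits. By Lemma 10 and a union bound over strategies and trees, a productive window exists with probability at most
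$$m\cdot mQ\cdot2^{a/2}\cdot n^{4(2m+1)}\cdot2^{1-a}=2^{O(q^3)-a/2}=o(1),$$
since $a\ge q^4/16$.

**Most links are not found early.** Call tree $i$ *lucky* if its linked end is among the first $2a$ distinct private ends of tree $i$ that are queried. Condition on everything except link $i$, in a typical orchard. The run with link $i$ removed queries the private ends of tree $i$ in a fixed order, and the actual run agrees with it until the linked end is queried.

The link is uniform among at least $n/(2q)=8a$ ends, so tree $i$ is lucky with probability at most $1/4$. By Markov's inequality, conditional on typicality, at most $m/2$ trees are lucky with probability at least $1/2$.

**Combining the events.** With probability at least $1/2-o(1)\ge1/3$, the orchard is typical and all three events occur. Suppose that the goal is nevertheless generated within $mQ/2$ queries. Let $t_i$ be the time of the first query to the linked end of tree $i$, and let $t_0=0$.

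For $i\ge2$, tree $i$ and its private chains are reachable only through link $i-1$. Since no guess succeeds, we have $t_1<\dots<t_m\le mQ/2$, and no private end of tree $i$ is queried by time $t_{i-1}$. If tree $i$ is not lucky, more than $2a$ of its private ends are queried in $(t_{i-1},t_i]$. No window is productive, so $t_i-t_{i-1}>Q$. At least $m/2$ trees are not lucky, and hence $t_m>mQ/2$, a contradiction.

This holds for every random string, and $mQ/2=nq^3/1024$. Averaging gives a typical orchard that satisfies (c). ∎

**Corollary 11.** Let $0<\varepsilon\le1/8$. No randomized black-box algorithm with $(kd)^{1/(11\varepsilon)}\,\mathrm{polylog}\,T$ bits of memory finds a solution in $T^{1+\varepsilon}\,\mathrm{polylog}(T\theta^*)$ expected expansions on all instances of depth at most $d$ that have a $(k,T)$-table search. This holds even if it is told $k$, $d$, $T$ and $\theta^*$, and the instances are acyclic with unit costs and $O(\log T)$-bit names.

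*Proof.* Apply Theorem 9 with $n=q^\lambda$, where $\lambda=\lceil1/\varepsilon\rceil-3\ge5$, and let $q\to\infty$. Then $kd=q^{5+o(1)}$ and $T=5q^{\lambda+2}$. Since $\lambda-1\ge1/(2\varepsilon)>5/(11\varepsilon)$, the allowed memory is eventually below $n/(32q)$. The algorithm therefore needs $\Omega(qT)$ expected expansions. As $(\lambda+2)\varepsilon<1$ and $\theta^*\le T$, this exceeds the claimed bound. ∎

## 6 Conclusion

Memory $(kd)^{\Theta(1/\varepsilon)}$ is necessary and sufficient, up to logarithmic factors, to come within a factor $T^\varepsilon$ of every $(k,T)$-table search as $\varepsilon\to0$. The upper bound is attained by one deterministic algorithm that knows only its table size. Table 1 collects the guarantees.

| Algorithm | Memory | Expansions |
|---|---|---|
| Zoomer | one path | $O(\omega N_*)$ |
| IBEX, graph version | $O(n_*)$ states | $O(\omega n_*)$ |
| VoteZoomer, against a fixed set $S$ | $K=O(d\lvert S\rvert)$ | $O(\omega bdT_S)$ |
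| VoteZoomer, against any table search ($\varepsilon\le1$) | $(kd)^{O(1/\varepsilon)}\log T$ words | $O(\omega T^{1+\varepsilon})$ |
| Any black-box algorithm ($\varepsilon\le1/8$) | $(kd)^{1/(11\varepsilon)}\,\mathrm{polylog}\,T$ bits | not $O(\omega T^{1+\varepsilon})$ |

*Table 1: Worst-case guarantees for integer costs. The first two rows also assume an integer heuristic and constant branching factor.*

The bounds match only up to a constant factor in the exponent, and only in terms of the product $kd$. In the Orchard problem $k$ and $d$ are polynomially related. It remains open whether memory nearly linear in $k$ suffices when $d$ is small, and whether the dependence on $d$ can be removed. We have not tested VoteZoomer empirically. Its one-table setting, whose memory is linear in the size of the table it competes with, is the natural candidate for experiments.
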